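# On a method for variational inclusions that separates metric regularity from strong regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jean-Alexis and Piétrus proposed an implicit divided difference method for the inclusion $0\in f(x)+g(x)+F(x)$. We find its exact range of local convergence, over the class of all Banach spaces, when $\nabla f$ is Hölder and $g$ is only Lipschitz. Let $q<1$ be the product of the Lipschitz constant of $g$ and the regularity constant of the linearized unperturbed problem. Under metric regularity the threshold is $1/2$: for each $q\ge 1/2$ there is a problem in $\ell_1$ on which the method generates no convergent sequence except constant ones. Under strong regularity the threshold is $3/5$. In both cases we obtain the optimal linear rate.

*Keywords:* variational inclusions, pseudo-Lipschitz mappings, strong regularity, divided difference, linear convergence.

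*Mathematics Subject Classifications:* 49J53, 47H04, 65K10.

## 1 Introduction

Let $X$ and $Y$ be Banach spaces and let $x^*$ solve

$$0\in f(x)+g(x)+F(x). \tag{1}$$

Here $f\colon X\to Y$ has a Hölder derivative near $x^*$, the mapping $F\colon X\to2^Y$ has closed graph, and $g\colon X\to Y$ is a possibly nonsmooth perturbation.

Newton-type methods for (1) are usually studied under one of two assumptions. Robinson's strong regularity [14] asks that the inverse of a linearization be locally single-valued and Lipschitz. Metric regularity asks only that it be pseudo-Lipschitz. Dontchev [6] showed that, for $g=0$, the weaker assumption already gives a quadratically convergent Newton sequence. Since then convergence theorems have commonly come in pairs: metric regularity gives *some* sequence satisfying an estimate, and strong regularity makes that sequence locally unique. See [8, Chapter 6] and [5].

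When $g\ne0$, one may linearize $f$ and use a divided difference for $g$, as in [9, 1]. Jean-Alexis and Piétrus [10] placed the unknown inside the divided difference:

$$0\in f(x_k)+g(x_k)+\big(\nabla f(x_k)+[2x_{k+1}-x_k,x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1}). \tag{2}$$

They obtained order $1+p$ under metric regularity, for $p$-Hölder derivatives and divided differences. Rashid, Wang and Li [13] weakened the continuity assumptions and repaired a step of the proof.

For $p>0$, the condition on $g$ in [10] makes it the sum of a linear map and a map with arbitrarily small Lipschitz constant near $x^*$. For $p=0$, the condition on the divided differences only says that $g$ is Lipschitz. In this setting we ask: *does the method (2) tolerate the same perturbations under metric regularity as under strong regularity?*

It does not. Let $q\in(0,1)$ be the Lipschitz constant of $g$ times the regularity constant of the linearization of $f+g(x^*)+F$. Over the class of all Banach spaces we prove the following.

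| Assumption | Local convergence is guaranteed exactly when | Optimal linear rate |
|---|---|---|
| metric regularity, with the best choice of iterates | $q<1/2$ | $\dfrac{q}{1-q}$ |
| strong regularity | $q<3/5$ | $\dfrac{2q}{4-3q-\sqrt{4-8q+5q^2}}$ |

Over the class of finite-dimensional spaces, the exact condition under strong regularity is $q\le3/5$. We know of no earlier Newton-type method for which the two assumptions have been shown to give different thresholds.

The sufficiency of $q<1/2$ follows from the usual fixed point argument of [6, 10]. The other statements are the contribution of this paper. Beyond $1/2$ the error can increase in a single step, and we use a Lyapunov function that compares the current iterate with all earlier ones.

Two ideas come from elsewhere. Bravo and Cominetti [3] bounded all mutual distances of Mann iterates recursively, and realized the bounds by a map in the supremum norm; see also [4]. Johnson, Lindenstrauss, Preiss and Schechtman [11] built Lipschitz quotient maps on trees in $\ell_1$; see also [12]. Our tree has an additional triangular structure, which defeats every choice of iterates.

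Section 2 collects definitions and known tools. Section 3 proves convergence, and Section 4 shows that the thresholds and rates are optimal.

## 2 Preliminary results

We write $\mathbb B_a(x)$ for a closed ball, $\mathbb B_a=\mathbb B_a(0)$, and $e(U,V)=\sup_{u\in U}\operatorname{dist}(u,V)$.

**Definition 1** *Let $G\colon X\to 2^Y$ and $0\in G(x^*)$. The inverse $G^{-1}$ is $M$-pseudo-Lipschitz around $(0,x^*)$ if, for some $a,b>0$,*

$$e\big(G^{-1}(y)\cap\mathbb B_a(x^*),G^{-1}(y')\big)\le M\|y-y'\|\qquad(y,y'\in\mathbb B_b).$$

*We then say that $G$ is metrically regular with constant $M$. It is strongly regular with constant $M$ if, for some $a,b>0$, the map $y\mapsto G^{-1}(y)\cap\mathbb B_a(x^*)$ is single-valued and $M$-Lipschitz on $\mathbb B_b$.*

**Definition 2** *A divided difference of $g$ at $x\neq y$ is a bounded linear operator $[x,y;g]$ such that $[x,y;g](y-x)=g(y)-g(x)$.*

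Such operators exist by the Hahn–Banach theorem. Every one of them satisfies $[2x-u,u;g](x-u)=\frac12\big(g(2x-u)-g(u)\big)$, where the left side is read as $0$ if $x=u$. Hence (2) is the same as

$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+\tfrac12\big(g(x_k)+g(2x_{k+1}-x_k)\big)+F(x_{k+1}). \tag{3}$$

We call any solution $x_{k+1}$ of (3) a *successor* of $x_k$. Successors will be found with the fixed point theorem of Dontchev and Hager [7].

**Lemma 1** *Let $\phi$ map $\mathbb B_\rho\subset X$ into the closed subsets of $X$, and let $0<\kappa<1$. Suppose that $\operatorname{dist}(0,\phi(0))<\rho(1-\kappa)$ and that $e(\phi(x)\cap\mathbb B_\rho,\phi(x'))\le\kappa\|x-x'\|$ for $x,x'\in\mathbb B_\rho$. Then $x\in\phi(x)$ for some $x\in\mathbb B_\rho$.*

The next lemma is also classical [2, 15].

**Lemma 2** (a) *Let $(Z,D)$ be a countable metric space with base point $*$. There is a map $J\colon Z\to\ell_\infty$ with $J(*)=0$ such that, for all finite families $(a_s)$ and $(b_s)$ in $Z$, repetitions allowed,*

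$$\Big\|\sum_{s=1}^m J(a_s)-\sum_{s=1}^mJ(b_s)\Big\|=\min_{\pi}\sum_{s=1}^mD(a_s,b_{\pi(s)}),$$

*where $\pi$ runs over the permutations. If $Z$ is finite, finitely many coordinates suffice.*

(b) *A Lipschitz map from a subset of a metric space into $\ell_\infty$ or $\ell_\infty^n$ extends to the whole space with the same constant.*

Part (a) is Kantorovich–Rubinstein duality for measures with equal atoms. As coordinates of $J$ one takes a pointwise dense sequence of $1$-Lipschitz functions vanishing at $*$. If $Z$ is finite, these functions form a polytope and one takes its vertices. Part (b) is McShane's theorem, applied to each coordinate.

Finally we fix some constants. For $q\in(0,1)$, the polynomial $(3-q)\lambda^2-(2+q)\lambda+q$ takes the values $q$, $(5q-3)/9$ and $(q-1)/4$ at $0$, $1/3$ and $1/2$. Let $\lambda$ be its root in $(0,1/2)$, so that $q=\lambda(2-3\lambda)/(1-\lambda-\lambda^2)$. Put

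$$\theta=\frac q{1-q},\qquad r=\frac{\lambda(2-3\lambda)}{1-2\lambda}.$$

Substitution gives

$$r>2\lambda,\qquad r-\lambda=\frac{\lambda(1-\lambda)}{1-2\lambda},\qquad \frac{2r}q=\lambda+\frac r\lambda=2(1+r-\lambda). \tag{4}$$

Solving for $\lambda$, we get

$$r=(1-\lambda)\theta=\frac{2q}{4-3q-\sqrt{4-8q+5q^2}}.$$

Since $1-r=(1-\lambda)(1-3\lambda)/(1-2\lambda)$, the numbers $1-r$, $\frac13-\lambda$ and $\frac35-q$ have the same sign.

## 3 Convergence analysis

Let $x^*$ solve (1), let $F$ have closed graph, and set

$$G(x)=f(x^*)+g(x^*)+\nabla f(x^*)(x-x^*)+F(x).$$

We use the following hypotheses.

**(H1)** Near $x^*$, the function $f$ is Fréchet differentiable and $\|\nabla f(x)-\nabla f(x^*)\|\le L\|x-x^*\|^p$, where $L>0$ and $p\in(0,1]$.

**(H2)** The function $g$ is $\mu$-Lipschitz near $x^*$.

**(H3)** The mapping $G$ is metrically regular with constant $M$.

**(H3′)** The mapping $G$ is strongly regular with constant $M$.

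Throughout, $q=M\mu\in(0,1)$. Clearly (H3′) implies (H3).

**Theorem 1** *Assume* (H1), (H2), (H3) *and $q<1/2$. There are $c,\delta>0$ such that each $x_0\in\mathbb B_\delta(x^*)$ starts a sequence satisfying* (2) *and*

$$\|x_k-x^*\|\le c\,\theta^k\|x_0-x^*\|.$$

**Theorem 2** *Assume* (H1), (H2) *and* (H3′).

(a) *If $q<3/5$, there are $\alpha,c,\delta>0$ such that each $x_0\in\mathbb B_\delta(x^*)$ starts exactly one sequence in $\mathbb B_\alpha(x^*)$ satisfying* (2), *and*

$$\|x_k-x^*\|\le c\,r^k\|x_0-x^*\|.$$

(b) *If $q=3/5$ and $\dim X<\infty$, the same holds with $r$ replaced by some number less than $1$.*

For the proofs we translate $X$, move a constant from $g$ to $f$, and rescale the norm of $Y$. We may thus assume that $x^*=0$, $g(0)=0$, $M=1$ and $\mu=q$. Define

$$E_u(x)=f(u)+\nabla f(u)(x-u)-f(0)-\nabla f(0)x,$$

$$Z_u(x)=-\tfrac12\big(g(u)+g(2x-u)\big)-E_u(x).$$

By (3), $x$ is a successor of $u$ if and only if $x\in G^{-1}(Z_u(x))$.

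**Lemma 3** *Under* (H1)–(H3) *there are $0<\beta\le\alpha$ and $C\ge1$ such that every $u\in\mathbb B_\beta$ has a successor $x\in\mathbb B_\alpha$ with*

$$\|x\|\le(\theta+C\|u\|^p)\|u\|,\qquad \|x\|\le C\|u\|,\qquad\|E_u(x)\|\le C\|u\|^{1+p}. \tag{5}$$

*Under* (H3′) *it is the only successor in $\mathbb B_\alpha$.*

PROOF. Put $\omega=L\|u\|^p$. For small $u$, (H1) shows that $E_u$ is $\omega$-Lipschitz and that $\|E_u(0)\|\le2\omega\|u\|$.

Let $a,b$ be as in Definition 1. Choose $\alpha\le a$ so small that (H1) and (H2) hold on $\mathbb B_{3\alpha}$, that $L\alpha^p\le(1-q)/2$, and that $Z_u(\mathbb B_\alpha)\subset\mathbb B_b$ for $u\in\mathbb B_\alpha$. Then $Z_u$ is $(q+\omega)$-Lipschitz on $\mathbb B_\alpha$, and $\|Z_u(0)\|\le(q+2\omega)\|u\|$.

For $u=0$ take $x=0$. For small $u\ne0$, the radius

$$\rho=\frac{q+3\omega}{1-q-\omega}\,\|u\|$$

is at most $\alpha$, and Lemma 1 applies to $\phi=G^{-1}\circ Z_u$ with $\kappa=q+\omega$. It gives a successor in $\mathbb B_\rho$, and (5) follows. Under (H3′), two successors $x,x'\in\mathbb B_\alpha$ satisfy $\|x-x'\|\le(q+\omega)\|x-x'\|$, so they coincide. ■

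PROOF OF THEOREM 1. Here $\theta<1$. Choose $\delta\le\beta$ with $\theta_1=\theta+C\delta^p<1$, and use Lemma 3 at each step. Then $\|x_k\|\le\theta_1^k\delta$. A second use of (5) gives the estimate with $c=\prod_{k\ge0}(1+C\delta^p\theta_1^{kp}/\theta)<\infty$. ■

Now assume (H3′). Consider iterates given by Lemma 3, and write

$$y_i=2x_{i+1}-x_i,\qquad d_i=\|x_{i+1}-x_i\|,\qquad\varepsilon_i=\|E_{x_i}(x_{i+1})\|.$$

All the points $x_{i+1}$ are values of a single $1$-Lipschitz function, so any two steps can be compared. We match $g(x_i)$ with $g(y_j)$ and $g(y_i)$ with $g(x_j)$. Since $\|y_i-x_{i+1}\|=d_i$, this gives

$$\|x_{i+1}-x_{j+1}\|\le\frac q2\big(\|x_i-x_{j+1}\|+\|x_{i+1}-x_j\|+d_i+d_j\big)+\varepsilon_i+\varepsilon_j. \tag{6}$$

Comparison with the solution gives

$$\|x_{j+1}\|\le\frac q2\big(\|x_{j+1}\|+\|x_j\|+d_j\big)+\varepsilon_j. \tag{7}$$

The next lemma is the main step.

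**Lemma 4** *Let $q\in(0,1)$. Suppose that vectors $x_0,\dots,x_{k+1}$ and numbers $\varepsilon_0,\dots,\varepsilon_k\ge0$ satisfy* (6) *for $0\le i<j\le k$ and* (7) *for $0\le j\le k$, where $d_i=\|x_{i+1}-x_i\|$. Then*

$$\|x_{k+1}\|\le K\Big(r^{k+1}\|x_0\|+\sum_{i=0}^kr^{k-i}\varepsilon_i\Big),\qquad K=\frac{1+4r/\lambda}{1-q}.$$

PROOF. Set $x_i=0$ for $i<0$, $\varepsilon_{-1}=\|x_0\|$, and $\varepsilon_i=0$ for $i<-1$. Then (6) holds whenever $i<j$ and $-1\le j\le k$. There are three new cases:

- For $j=-1$, the left side equals $\varepsilon_{-1}$.
- For $j\ge0$ and $i\le-2$, the inequality is (7).
- For $j\ge0$ and $i=-1$, it follows from (7), because $\|x_0-x_{j+1}\|\le\varepsilon_{-1}+\|x_{j+1}\|$ and $\|x_j\|\le\|x_0-x_j\|+d_{-1}$.

Define

$$P_j=\sum_{n\ge1}\lambda^n\|x_j-x_{j-n}\|,\qquad Q_j=\sum_{n\ge1}\lambda^nd_{j-n},\qquad V_j=\frac\lambda rP_j+\frac{Q_j}{r-\lambda}.$$

Take $i=j-n$ in (6), multiply by $2\lambda^n/q$, and sum over $n\ge1$. Using $\lambda/(1-\lambda)<1$ for the coefficient of $\varepsilon_j$, we obtain

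$$\frac2qP_{j+1}\le\Big(\frac{P_{j+1}}\lambda-d_j\Big)+\lambda P_j+Q_j+\frac{\lambda}{1-\lambda}d_j+\frac2q\sum_{n\ge0}\lambda^n\varepsilon_{j-n}.$$

By (4) and the identity $Q_{j+1}=\lambda(Q_j+d_j)$,

$$\frac2q-\frac1\lambda=\frac\lambda r,\qquad \Big(1-\frac\lambda{1-\lambda}\Big)d_j=\frac{\lambda d_j}{r-\lambda}=\frac{Q_{j+1}-\lambda Q_j}{r-\lambda}.$$

The inequality therefore reads

$$V_{j+1}\le rV_j+\frac2q\sum_{n\ge0}\lambda^n\varepsilon_{j-n}. \tag{8}$$

Since $V_{-1}=0$ and $\lambda/r<1/2$, iteration gives

$$V_{k+1}\le\frac4q\sum_{i=-1}^kr^{k-i}\varepsilon_i.$$

Moreover $d_k\le Q_{k+1}/\lambda\le(r/\lambda)V_{k+1}$. Finally, (7) and $\|x_k\|\le\|x_{k+1}\|+d_k$ give

$$(1-q)\|x_{k+1}\|\le qd_k+\varepsilon_k. \tag{9}$$

These three estimates prove the lemma. ■

PROOF OF THEOREM 2. (a) Here $r<1$. Choose $\delta$ so that

$$2K\delta\le\beta,\qquad \frac{C(2K)^{1+p}\delta^p}{r(1-r^p)}\le1.$$

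Let $\|x_0\|\le\delta$, and suppose that $\|x_i\|\le2Kr^i\|x_0\|$ for $i\le k$. Lemma 3 gives a unique successor $x_{k+1}\in\mathbb B_\alpha$. By (5),

$$\sum_{i=0}^kr^{k-i}\varepsilon_i\le C(2K\|x_0\|)^{1+p}\,r^k\sum_{i\ge0}r^{ip}\le r^{k+1}\|x_0\|.$$

Lemma 4 now yields $\|x_{k+1}\|\le2Kr^{k+1}\|x_0\|$, which completes the induction.

(b) Here $r=1$ and $\lambda=1/3$. We claim that there are $N$ and $\delta>0$, with $C^N\delta\le\beta$, such that every $x_0\in\mathbb B_\delta$ has an iterate $x_k$ with $1\le k\le N$ and $\|x_k\|\le\|x_0\|/2$. Repeated use of the claim, together with (5), proves (b).

Suppose the claim is false. For each $N$ there is then a starting point with $0<\|x_0^N\|\le\beta C^{-N}/N$ whose first $N$ iterates have norm greater than $\|x_0^N\|/2$. Divide this finite sequence by $\|x_0^N\|$. By (5) and a diagonal extraction, we obtain in the limit an infinite sequence, again written $(x_k)$. It satisfies (6) and (7) with $\varepsilon_k=0$ for $k\ge0$, and it has $\|x_0\|=1$ and $\|x_k\|\ge1/2$.

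By (9), $d_k\ge1/3$. The right side of (6) is therefore at least $1/5$ for $0\le i<j$.

By Lemma 4 the sequence is bounded. As $\dim X<\infty$, there is $m$ such that any $m+1$ consecutive terms include two at distance at most $1/10$. So for infinitely many $j$, inequality (6) has slack at least $1/10$ for some $i\in[j-m,j-1]$. For these $j$, the derivation of (8) gives

$$V_{j+1}\le V_j+\frac2q\Big(\lambda^{j+1}-\frac{\lambda^m}{10}\Big).$$

For all other $j$ we have $V_{j+1}\le V_j+\frac2q\lambda^{j+1}$. Hence $V_j\to-\infty$, which contradicts $V_j\ge0$. ■

## 4 Optimality analysis

In all the examples $f=0$, $x^*=0$ and $g(0)=0$. Thus (H1) holds and $G=F$.

Under metric regularity a point may have many successors. To show that Theorem 1 is optimal, we have to control all of them.

**Theorem 3** *For each $q\in(0,1)$ there is a problem* (1) *with $X$ and $Y$ isometric to $\ell_1$, satisfying* (H1)–(H3) *with $M=1$ and $\mu=q$, for which every point of $X$ has a successor and every sequence generated by* (2) *satisfies*

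$$\|x_{k+1}-x_k\|\ge\theta\,\|x_k-x_{k-1}\|\quad(k\ge2),\qquad\quad x_1\ne x_0\ \Rightarrow\ x_2\ne x_1. \tag{10}$$

*Consequently, if $q\ge1/2$, no nonconstant sequence generated by* (2) *converges. If $q<1/2$, none converges with error $o(\theta^k)$.*

PROOF. *Step 1: the problem.* Let $X=\ell_1$, with unit vectors $e_1,e_2,\dots$. Let $Y$ be the $\ell_1$-sum of copies of $(\mathbb R^2,|\cdot|_1)$ indexed by $n\ge1$. Let $W$ be the countable dense set of finitely supported rational vectors of $Y$.

Choose a sequence $(\nu(n),w_n)_{n\ge1}$ in $\{0,1,2,\dots\}\times W$ in which every pair occurs infinitely often, and such that

$$\nu(n)<n,\qquad\operatorname{supp}w_n\subset\{1,\dots,n-1\}. \tag{11}$$

To obtain it, list all pairs with infinite repetition, and delay each entry as long as necessary by inserting copies of $(0,0)$. We regard $\nu(n)$ as the parent of $n$ in a tree with root $0$. Put $h_n=\|w_n\|+2^{-n}$.

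A *branch* is an empty, finite or infinite set $b=\{n_1<n_2<\cdots\}$ with $\nu(n_1)=0$, $\nu(n_{s+1})=n_s$ and $\sum_{n\in b}h_n<\infty$. Let $\xi_b=\sum_{n\in b}h_ne_n$, and let $\Sigma$ be the set of all $\xi_b$.

The set $\Sigma$ is closed. Indeed, it is described in $\ell_1$ by three conditions that pass to coordinatewise limits:

- the $n$th coordinate is $0$ or $h_n$;
- if the support contains $n$ and $\nu(n)\neq0$, then it contains $\nu(n)$;
- $\nu$ is injective on the support.

Let $A\colon X\to Y$ be the linear operator with $Ae_n=w_n/h_n$. Then $\|A\|\le1$ and $A\xi_b=\sum_{n\in b}w_n$. Define

$$F(x)=\begin{cases}\{Ax\},&x\in\Sigma,\\ \emptyset,&x\notin\Sigma,\end{cases}\qquad g(x)=-q\,\big(\sigma_n(x(n))\big)_{n\ge1},$$

where

$$\sigma_n(s)=\big(\min\{|s|,h_n\},\ (|s|-h_n)_+\big).$$

The graph of $F$ is closed. The two components of $\sigma_n(s)$ are nondecreasing in $|s|$ and add up to $|s|$. Hence $\sigma_n$ is $1$-Lipschitz and $g$ is $q$-Lipschitz.

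*Step 2: metric regularity.* Fix a branch $b$, a point $y\in Y$ and $\eta>0$. Take a finite initial part $b'$ of $b$ with $\|\xi_b-\xi_{b'}\|\le\eta$. Since $W$ is dense, we can write

$$y-A\xi_{b'}=\sum_{s\ge1}v_s,\qquad v_s\in W,\qquad\sum_s\|v_s\|\le\|y-A\xi_b\|+2\eta.$$

Prolong $b'$ by successive children $m_s$ with $w_{m_s}=v_s$ and $\sum_s2^{-m_s}\le\eta$. The resulting branch $c$ satisfies $A\xi_c=y$ and $\|\xi_c-\xi_b\|\le\|y-A\xi_b\|+4\eta$. Letting $\eta\to0$, we get

$$e\big(F^{-1}(y'),F^{-1}(y)\big)\le\|y-y'\|\qquad(y,y'\in Y).$$

This gives (H3) with $M=1$. Lemma 1, with a large radius, shows that every point has a successor.

*Step 3: growth of the steps.* Every successor lies in $\Sigma$. By (3), $\xi_b$ is a successor of $\xi_a$ exactly when $A\xi_b=q\,\gamma(a,b)$, where

$$\gamma(a,b)_n=\tfrac12\big(\sigma_n(\xi_a(n))+\sigma_n(2\xi_b(n)-\xi_a(n))\big)=\begin{cases}(h_n,0),&n\in a,\\ (h_n/2,h_n/2),&n\in b\setminus a,\\ (0,0),&n\notin a\cup b.\end{cases}$$

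Let $\xi_a,\xi_b,\xi_c$ be three consecutive iterates. The set $b\cap c$ is an initial part of both $b$ and $c$. Put $z=A\xi_{b\cap c}$. Since $\|A\|\le1$,

$$\|\xi_c-\xi_b\|=\|\xi_b-\xi_{b\cap c}\|+\|\xi_c-\xi_{b\cap c}\|\ge\sum_n\tau_n,$$

where

$$\tau_n=|q\gamma(a,b)_n-z_n|_1+|q\gamma(b,c)_n-z_n|_1.$$

Suppose first that $n$ lies in the symmetric difference $b\triangle c$. Then $n$ exceeds every element of $b\cap c$, so $z_n=0$ by (11). Hence $\tau_n\ge qh_n$, and $\tau_n=2qh_n$ if $n$ also lies in $a\triangle b$.

Suppose next that $n\in(a\triangle b)\setminus(b\triangle c)$. Then either $n\in(b\cap c)\setminus a$ or $n\in a\setminus(b\cup c)$. In both cases $|\gamma(a,b)_n-\gamma(b,c)_n|_1=h_n$, so $\tau_n\ge qh_n$.

Summing over $n$, we find

$$\|\xi_c-\xi_b\|\ge q\|\xi_c-\xi_b\|+q\|\xi_b-\xi_a\|.$$

This is the first part of (10).

*Step 4: the first step.* If $x_2=x_1$, then (3) for $k=0$ and $k=1$ gives

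$$g(x_0)+g(2x_1-x_0)=2g(x_1).$$

Fix $n$ and let $s=x_0(n)-x_1(n)$. If $x_1(n)=0$, the identity says that $\sigma_n(s)=0$. If $x_1(n)=h_n$, its second component says that

$$(|h_n+s|-h_n)_++(|h_n-s|-h_n)_+=0.$$

In either case $s=0$. Thus $x_0=x_1$, and (10) is proved.

By (10), a nonconstant sequence has $\|x_{k+1}-x_k\|\ge c_0\theta^k$ for some $c_0>0$ and all large $k$. The last two assertions follow. ■

We turn to the optimality of Theorem 2.

**Theorem 4** *There are problems satisfying* (H1), (H2) *and* (H3′) *with $M\mu=q$, in which every point has exactly one successor, with the following properties.*

(a) *For each $q\in(0,1)$, one can take $X=Y=\ell_\infty$ and find starting points $x_0\neq x^*$ arbitrarily close to $x^*$ such that $\|x_k-x^*\|=r^k\|x_0-x^*\|$ for all $k$.*

(b) *For each $q\in(3/5,1)$, one can take $X$ and $Y$ finite-dimensional and find nonconstant periodic sequences generated by* (2) *in every neighborhood of $x^*$.*

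Both parts come from a lemma that realizes a prescribed table of distances.

**Lemma 5** *Let $q\in(0,1)$. Let $(I,D)$ be a countable metric space with base point $*$, and let $i\mapsto i'$ be a self-map of $I$ fixing $*$. Suppose that $\frac2qD(i',j')\le\min\{T_1,T_2,T_3\}$ for all $i\ne j$, where*

$$\begin{aligned}T_1&=D(i,j')+D(i',j)+D(i,i')+D(j,j'),\\ T_2&=2D(i,j)+2D(i',j'),\\ T_3&=D(i,j)+D(i',j')+D(i,i')+D(j,j').\end{aligned}$$

*Then there is a problem in $X=Y=\ell_\infty$, with $f=0$, $g(0)=0$ and $x^*=0$, in which $g$ is $q$-Lipschitz and $F^{-1}$ is a $1$-Lipschitz function on $Y$. It has points $x_i$ with $\|x_i\|=D(i,*)$ and $\|x_i-x_j\|=D(i,j)$, such that $x_{i'}$ is the unique successor of $x_i$. If $I$ is finite, $X$ and $Y$ can be taken finite-dimensional with the maximum norm.*

PROOF. Put $x_i=J(i)$, with $J$ from Lemma 2(a), and let $y_i=2x_{i'}-x_i$. The formula in that lemma gives

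$$\|x_i-y_j\|=D(i,j')+D(j,j'),$$

$$\|y_i-y_j\|=D(i',j')+\min\{D(i',j')+D(i,j),\ D(i,i')+D(j,j')\}.$$

Therefore

$$\|x_i-y_j\|+\|y_i-x_j\|=T_1,\qquad\|x_i-x_j\|+\|y_i-y_j\|=\min\{T_2,T_3\}.$$

Apply Lemma 2(a) again, now to the set $Z=\{x_i,y_i:i\in I\}$ with base point $0$, and call the resulting map $\widetilde J$. Put $S=q\widetilde J$ and $z_i=\frac12(S(x_i)+S(y_i))$. Then

$$\|z_i-z_j\|=\frac q2\min\{T_1,T_2,T_3\}\ge\|x_{i'}-x_{j'}\|.$$

So $R(z_i)=x_{i'}$ defines a $1$-Lipschitz function with $R(0)=0$.

Extend $S$ and $R$ by Lemma 2(b), and set $g=-S$ and $F=R^{-1}$. The successors of $u$ are the fixed points of the $q$-contraction

$$x\mapsto R\big(\tfrac12(S(u)+S(2x-u))\big).$$

There is exactly one, and for $u=x_i$ it is $x_{i'}$. ■

PROOF OF THEOREM 4. (a) Let $I=\{0,1,2,\dots\}\cup\{*\}$ and $i'=i+1$. Define a symmetric kernel by $H(i,j)=r^i\lambda^{j-i}$ for $i\le j$, and $H(*,\cdot)=0$. Put

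$$D(i,j)=H(i,i)+H(j,j)-2H(i,j).$$

Since $\lambda<1/2$ and $\lambda<r/2$, we have $0\le H(i,j)\le\frac12H(j,j)$ whenever $i\ne j$. It follows that $D$ is positive off the diagonal. It also follows that $H(i,j)+H(j,k)\le H(j,j)+H(i,k)$ for distinct $i,j,k$, which is the triangle inequality for $D$.

Write $s=1+r-2\lambda$ and $U=H(i,i)+H(j,j)$. Then

$$D(i',j')=rD(i,j),\qquad D(i,i')+D(j,j')=sU,\qquad U\ge D(i,j).$$

By (4), $2r/q=\lambda+r/\lambda=1+r+s$. Hence, for all $i\ne j$, including the base point,

$$\begin{aligned}T_1&=(1+r+s)U-2(\lambda+r/\lambda)H(i,j)=\tfrac{2r}qD(i,j),\\ T_2&=2(1+r)D(i,j)\ge\tfrac{2r}qD(i,j),\\ T_3&=(1+r)D(i,j)+sU\ge\tfrac{2r}qD(i,j).\end{aligned}$$

Lemma 5 gives maps $S,R$ and a sequence of iterates with $\|x_k\|=r^k$.

To obtain small starting points, pass to $\ell_\infty(\ell_\infty)$, which is isometric to $\ell_\infty$. On the $m$th factor use the maps $2^{-m}S(2^m\,\cdot)$ and $2^{-m}R(2^m\,\cdot)$. The Lipschitz constants are unchanged. For each $m$, the sequence equal to $2^{-m}x_k$ in the $m$th factor and to $0$ elsewhere is generated by (2).

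(b) Fix $q_0\in(3/5,q)$. Let $I=(\mathbb Z/N\mathbb Z)\cup\{*\}$ and $i'=i+1$. Put

$$D(i,*)=1,\qquad D(i,j)=2-2\cdot3^{-n},$$

where $n$ is the cyclic distance from $i$ to $j$. All nonzero distances lie in $[1,2]$, so $D$ is a metric. It is invariant under the shift, and $D(i,i')=4/3$ for $i\neq *$.

For all $i\ne j$ we have $T_2=4D(i,j)$ and $T_3\ge\frac{10}3D(i,j)$. If one of the indices is $*$, or if $n\le N/2-1$, then $T_1=\frac{10}3D(i,j)$. In the remaining case,

$$T_1\ge\tfrac{20}3-4\cdot3^{2-N/2},\qquad D(i,j)\le2.$$

Since $2/q_0<10/3$, Lemma 5 applies with $q_0$ when $N$ is large. It gives a cycle of period $N$ in finite dimension.

It remains to repeat this cycle at small scales. Restrict $S$ and $R$ to the finite sets $Z$ and $\{z_i\}$ from the proof of Lemma 5. For $x$ and $z$ in these sets and $m\ge0$, define

$$\widehat S(t^mx)=t^mS(x),\qquad\widehat R(t^mz)=t^mR(z).$$

Fix $\eta>0$ with $(1+\eta)^2q_0=q$. If $t>0$ is small, nonzero points $u,v$ at different scales satisfy $\|u\|+\|v\|\le(1+\eta)\|u-v\|$. Since $S(0)=0$ and $R(0)=0$, the maps $\widehat S$ and $\widehat R$ are then well defined and Lipschitz, with constants $(1+\eta)q_0$ and $1+\eta$.

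Extend them by Lemma 2(b), and take $g=-\widehat S$ and $F=\widehat R^{-1}$. Successors are unique by contraction, and $(t^mx_i)_i$ is a cycle for each $m$. ■

## Concluding remarks

- For $1/2<q<3/5$, the method converges locally on every problem satisfying (H1), (H2) and (H3′). On the problem of Theorem 3, which has the same value of $q$, every nonconstant sequence is unbounded. The failure is due to the scheme (2): by Step 2 of that proof, the explicit iteration $0\in g(x_k)+F(x_{k+1})$ admits a sequence converging to $x^*$ from every starting point.

- Theorem 2 cannot be proved by showing that the error decreases at each step. For $X=Y=\mathbb R$, $f=0$, $F(x)=\{x\}$ and $g(x)=-q|x|$, the successor of $x_0<0$ is $\theta|x_0|$. Its error is larger than that of $x_0$ as soon as $q>1/2$.

- Theorem 3 uses infinite dimension. For the class of finite-dimensional metrically regular problems, Theorems 1 and 4(b) place the threshold in $[1/2,3/5]$. We have not determined its value.
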